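# On realizing differential-algebraic equations by dynamical systems of prescribed degree

Claude

*Autonomous unpublished manuscript*

## Abstract

When a process is modeled by a partially observed dynamical system, the degree of the equations is often known in advance, while the number of hidden states is not. One would then like to know whether a given differential-algebraic equation (DAE) between the inputs and the output comes from a system of that degree, of whatever dimension. Pavlov and Pogudin proved that a rationally realizable DAE of order $h$ has a rational realization with $h$ states, but their reduction preserves neither polynomiality nor degree.

We prove that, in characteristic zero, every polynomial system of input-output order $h$ can be replaced by a system of bounded dimension with the same degree bounds and the same input-output equations. The dimension bound is a computable function of $h$, the degrees, and the numbers of inputs and outputs. The same holds for rational systems written over a common denominator, with a positive bound on the degree in the states and a separate bound on the degree in the inputs. Consequently, over computable algebraically closed or real closed fields, realizability in prescribed degree is decidable for single-output DAEs of every order. Our dimension bound is very large. We show that any such bound must be at least exponential in $h$, already for quadratic systems.

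**Keywords:** differential-algebraic equations, polynomial dynamical systems, realization theory, small subalgebras

## 1 Introduction

A model in the state-space form consists of equations
$$\mathbf x'=\mathbf f(\mathbf x,\mathbf u),\qquad \mathbf y=\mathbf g(\mathbf x,\mathbf u)\tag{1}$$
for the states $\mathbf x=(x_1,\dots,x_n)$, the inputs $\mathbf u=(u_1,\dots,u_m)$, and the outputs $\mathbf y=(y_1,\dots,y_\ell)$. An experiment records $\mathbf u$ and $\mathbf y$, so it reveals at best the differential-algebraic equations (DAEs) that relate them. To *realize* a DAE is to find a system (1) from which it arises by eliminating $\mathbf x$.

Frequently the type of nonlinearity is dictated by the application, but $n$ is not. Bimolecular reaction networks, Lotka–Volterra models, and Galerkin models of fluids are all quadratic, and they may contain any number of unobserved species or modes. This leads to the following question: *can a given DAE be explained by a system of a given degree, if arbitrarily many hidden states are allowed?*

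For linear systems, the answer goes back to Kalman [11]. For polynomial and rational systems on algebraic varieties, existence and minimality of realizations have been described through the observation algebra [2, 13, 19], without control of the degree. On an affine space, Forsman [9] identified rational realizability of an input-free DAE with unirationality of its hypersurface. Pavlov and Pogudin [16] added an input. They proved that a realizable DAE of order $h$ has a rational realization of dimension $h$, and they gave algorithms for first-order DAEs and for second-order DAEs without derivatives of the input. Falkensteiner, Pavlov, and Sendra [7] treated real and observable realizations in low order, leaving polynomial realizations aside.

These results do not answer the question above. The reduction in [16] freezes all but $h$ states and recovers the vector field by inverting a Jacobian, so it can turn a quadratic system into a rational one of high degree. Quadratization [4, 12] lowers the degree by adding states, but it constrains their initial values, and the input-output equation may change when the constraints are dropped (Example 6.1). If the dimension and the degree are both fixed, realizability is a finite algebraic condition on the coefficients. The difficulty is therefore to bound the dimension without raising the degree. To our knowledge, no such bound was known even for quadratic systems.

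We obtain such a bound for polynomial systems of every degree, and for rational systems with a common denominator, in the precise sense of Definition 2.4. Every such system of order $h$ has the same input-output relations as a system with the same degree bounds whose dimension is bounded by a computable function of $h$, $m$, $\ell$, and the degrees (Theorem 3.3). Over an algebraically closed field, the two systems even have exactly the same input-output trajectories. The bound $h$ of [16] fails badly in this setting: some DAEs of order $h$ have quadratic realizations, but only with exponentially many states (Theorem 4.1). As a computational consequence of the upper bound, we get a decision procedure for single-output DAEs of arbitrary order with any number of inputs, over the complex or real algebraic numbers (Algorithm 1).

The proof has two main steps. First, the small subalgebra theorem of Ananyan and Hochster [1] lets us replace the states by boundedly many polynomials in them. The resulting system respects the degree bounds only when its states are given weights. Second, we show that the weights can always be removed: the weighted system is a quotient of an ordinary system of the required degree, with unconstrained initial values (Proposition 3.8). The first step uses known commutative algebra, which we credit in Section 3.3. We have not seen the second step elsewhere.

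Our upper bound comes from a nested recursion and is far too large for practical use. Also, we do not decide realizability when the degree is unrestricted, a problem that contains unirationality by [9].

Section 2 states the problem. Section 3 proves the upper bound, and Section 4 proves the lower bound. The algorithm and its consequences are in Section 5, and examples are in Section 6.

## 2 Preliminaries

Throughout, $k$ is an arbitrary field of characteristic zero. Further assumptions are made only in Section 5. The zero polynomial has degree $-\infty$, and the degree of a vector of polynomials is the largest degree of its entries. A *form* is a nonzero homogeneous polynomial of positive degree. Derivations are $k$-linear. A derivation $D$ of $k[\mathbf x]$ has *degree at most $d$* if $\deg D(x_i)\le d$ for all $i$. The derivative in the direction $v\in k^n$ is denoted by $\partial_v$.

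### 2.1 Direct problem: Input-output relations

We write $\mathbf u^{(\infty)}$ for the collection of all derivatives $u_i^{(j)}$, regarded as independent variables, and similarly for $\mathbf y^{(\infty)}$. A *system of dimension $n$* is given by
$$\Sigma:\qquad \mathbf x'=\frac{\mathbf F(\mathbf x,\mathbf u)}{Q(\mathbf x,\mathbf u)},\qquad \mathbf y=\mathbf g=\frac{\mathbf G(\mathbf x,\mathbf u)}{Q(\mathbf x,\mathbf u)},\tag{2}$$
where $\mathbf F\in k[\mathbf x,\mathbf u]^n$, $\mathbf G\in k[\mathbf x,\mathbf u]^\ell$, and $0\ne Q\in k[\mathbf x,\mathbf u]$.

**Notation 2.1 (Lie derivatives).** On $k(\mathbf x,\mathbf u^{(\infty)})$, define the derivations
$$D_{\mathbf u}=\sum_{i,j}u_i^{(j+1)}\frac{\partial}{\partial u_i^{(j)}},\qquad \mathcal L=\sum_{i=1}^n\frac{F_i}{Q}\frac{\partial}{\partial x_i}+D_{\mathbf u}.$$
Set $K_{-1}=k(\mathbf u^{(\infty)})$, $K_j=K_{-1}(\mathbf g,\mathcal L\mathbf g,\dots,\mathcal L^j\mathbf g)$, and $K_\Sigma=\bigcup_jK_j$.

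**Definition 2.2 (Relations, order, trajectories).**

- The *ideal of input-output relations* $J_\Sigma\subset k[\mathbf y^{(\infty)},\mathbf u^{(\infty)}]$ is the kernel of the substitution $\mathbf y^{(j)}\mapsto\mathcal L^j\mathbf g$.
- The *order* of $\Sigma$ is the transcendence degree of $K_\Sigma$ over $K_{-1}$.
- Let $\mathbf a\in k^n$ and $\mathbf u(t)\in k[[t]]^m$ satisfy $Q(\mathbf a,\mathbf u(0))\ne0$. Then (2) has a unique power series solution with $\mathbf x(0)=\mathbf a$, and $\mathbf y^{(j)}(0)$ is the value of $\mathcal L^j\mathbf g$ at $(\mathbf a,\mathbf u(0),\mathbf u'(0),\dots)$. The resulting pairs $(\mathbf u(t),\mathbf y(t))$ form the *set of trajectories* $\mathcal T(\Sigma)$.

The following fact is standard.

**Lemma 2.3.** *If $\Sigma$ has order $h$, then $K_\Sigma=K_h$, and this field is algebraic over $K_{h-1}$.*

*Proof.* One of the $h+1$ extensions $K_{j-1}\subset K_j$ with $0\le j\le h$ is algebraic. Since $\mathcal LK_{j-1}\subset K_j$, differentiating minimal polynomials gives $\mathcal LK_j\subset K_j$. Hence $K_j=K_\Sigma$. ∎

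Suppose that $\ell=1$. By the lemma, $g,\dots,\mathcal L^{h-1}g$ are algebraically independent over $K_{-1}$, and $J_\Sigma$ contains an irreducible polynomial $P$ of order $h$ in $y$, unique up to a scalar. This is the *input-output equation* of $\Sigma$, as in [16], and $\Sigma$ is a *realization* of $P$. The polynomial $P$ determines the field $K_h$ and the action of $\mathcal L$ on $K_{h-1}$, hence on $K_h$. Therefore it determines $J_\Sigma$.

### 2.2 Inverse problem: Realization of prescribed degree

**Definition 2.4 (Shapes).** A *shape* $\sigma$ consists of $m$, $\ell$, and numbers
$$d_\alpha,\ d^G_\alpha,\ d^Q_\alpha\in\mathbb Z_{\ge0}\cup\{-\infty\}\qquad(\alpha\in\mathbb Z_{\ge0}^m),$$
of which only finitely many differ from $-\infty$. The system (2) *has shape $\sigma$* if
$$\mathbf F=\sum_\alpha\mathbf u^\alpha\mathbf F_\alpha(\mathbf x),\qquad \mathbf G=\sum_\alpha\mathbf u^\alpha\mathbf G_\alpha(\mathbf x),\qquad Q=\sum_\alpha\mathbf u^\alpha Q_\alpha(\mathbf x)$$
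with $\deg\mathbf F_\alpha\le d_\alpha$, $\deg\mathbf G_\alpha\le d^G_\alpha$, and $\deg Q_\alpha\le d^Q_\alpha$.

A shape is *polynomial* if it forces $Q$ to be constant, in which case we take $Q=1$. It is *admissible* if it is polynomial or if no $d_\alpha$ equals $0$.

A shape does not restrict the dimension. Each of the following classes is described by an admissible shape:

- polynomial systems with given bounds on the total degrees of $\mathbf f$ and $\mathbf g$;
- quadratic systems with affine output and with additive, or bilinear, inputs;
- systems (2) in which $\mathbf F,\mathbf G,Q$ have degree at most $d\ge1$ in $\mathbf x$ and a given degree bound in $\mathbf u$.

We study the following problem.

**Input:** an irreducible $P\in k[y^{(\infty)},\mathbf u^{(\infty)}]$ involving $y$ or its derivatives, and an admissible shape $\sigma$ with $\ell=1$.

**Output:** a realization of $P$ of shape $\sigma$, or `NO` if none exists in any dimension.

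## 3 Theory

### 3.1 Comparing two systems

**Definition 3.1.** Let $\Sigma$ and $\Sigma^\circ$ be systems of dimensions $n$ and $n^\circ$ with the same $m$ and $\ell$. A *reduction* of $\Sigma$ to $\Sigma^\circ$ is a dominant polynomial map $\varphi\colon\mathbb A^n\to\mathbb A^{n^\circ}$ such that $\varphi^*Q^\circ=Q$ and
$$\varphi^*\big((\mathcal L^\circ)^j\mathbf g^\circ\big)=\mathcal L^j\mathbf g\quad\text{for all }j\ge0.\tag{3}$$

This is a dominant immersion in the sense of Fliess and Kupka [8]. It need not carry one vector field to the other.

**Lemma 3.2.**

1. *If $\varphi$ is a reduction, then $J_\Sigma=J_{\Sigma^\circ}$ and $\mathcal T(\Sigma)\subset\mathcal T(\Sigma^\circ)$. The inclusion is an equality if $\varphi$ is surjective on $k$-points.*
2. *If $\Sigma$ has order $h$, it suffices in Definition 3.1 to require (3) for $j\le h$.*

*Proof.* The first claim follows from Definition 2.2 and the injectivity of $\varphi^*$.

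For the second, use $\varphi^*$ to regard $k(\mathbf x^\circ,\mathbf u^{(\infty)})$ as a subfield of $k(\mathbf x,\mathbf u^{(\infty)})$. By assumption, this subfield contains $K_h=K_\Sigma$, and $\mathcal L^\circ$ agrees with $\mathcal L$ on $K_{h-1}$. Since $K_\Sigma$ is algebraic over $K_{h-1}$, they agree on $K_\Sigma$. Now (3) follows by induction on $j$. ∎

### 3.2 Existence of a realization of bounded dimension

The remainder of Section 3 is devoted to our main result.

**Theorem 3.3.** *There is a computable function $B(\sigma,h)$, independent of the field $k$ of characteristic zero, with the following property. For every system $\Sigma$ over $k$ of admissible shape $\sigma$ and order $h$, there is a system $\widetilde\Sigma$ over $k$ of shape $\sigma$ and dimension at most $B(\sigma,h)$ such that*
$$J_{\widetilde\Sigma}=J_\Sigma\qquad\text{and}\qquad\mathcal T(\Sigma)\subset\mathcal T(\widetilde\Sigma).$$
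*If $k$ is algebraically closed, then $\mathcal T(\Sigma)=\mathcal T(\widetilde\Sigma)$.*

We will construct two reductions
$$\Sigma\longrightarrow\Sigma^\circ\longleftarrow\widetilde\Sigma.$$
The middle system has bounded dimension but need not have shape $\sigma$. Section 3.3 supplies the left arrow and Section 3.4 the right arrow. The latter requires positive degree bounds on the vector fields, so Section 3.5 deals with constant vector fields, such as those of additive inputs.

### 3.3 Small subalgebras

When variables $z_1,\dots,z_r$ are given weights, we write $\operatorname{wt}$ for the weighted degree on $k[z_1,\dots,z_r]$.

**Proposition 3.4.** *There is a computable function $C(N,e)$, independent of $k$ and $n$, with the following property. Let $\mathcal P\subset k[x_1,\dots,x_n]$ consist of at most $N$ polynomials of degree at most $e$, where $e\ge1$. Then there are algebraically independent $z_1,\dots,z_r\in k[\mathbf x]$ with $r\le C(N,e)$, and integer weights $1\le w_i\le e$ with $\deg z_i\le w_i$, such that:*

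1. *$\mathcal P$ is contained in $R=k[z_1,\dots,z_r]$;*
2. *there is an $R$-linear map $\rho\colon k[\mathbf x]\to R$ that is the identity on $R$ and satisfies $\operatorname{wt}\rho(p)\le\deg p$ for all $p\in k[\mathbf x]$.*

This is a version of the theorem of Ananyan and Hochster [1]. We include a proof because we need the bound to be computable and valid without extending $k$. The descent in the proof is the regularization procedure of Schmidt [17] and of [1]. The idea of differentiating an algebraic relation is taken from Erman, Sam, and Snowden [6, Theorem 2.2].

**Definition 3.5.** A finite list of forms is *$s$-decomposable* if, for some $w$, a nontrivial linear combination of its members of degree $w$ lies in a $k$-algebra generated by at most $s$ forms of degree less than $w$.

**Lemma 3.6.** *An algebraically dependent list of $r$ forms of degree at most $e$ in a polynomial ring $S$ over $k$ is $re$-decomposable.*

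*Proof.* Let $w$ be minimal such that the members of degree at most $w$ are dependent. Let $\mathbf p=(p_1,\dots,p_q)$ be the members of degree $w$, and let $\mathbf b$ be those of smaller degree. Since $\mathbf b$ is independent, a weighted homogeneous relation gives a nonzero polynomial
$$\Phi\in k[\mathbf b][T_1,\dots,T_q]\subset S[\mathbf T]$$
with $\Phi(\mathbf p)=0$, homogeneous when each $T_i$ has degree $w$. Expand
$$\Phi=\sum_\beta c_\beta\,(\mathbf T-\mathbf p)^\beta .$$
Here $c_\beta\in S$ is zero or homogeneous of degree $\deg\Phi-w|\beta|$, and $c_0=0$. Let $a\ge1$ be the least value of $|\beta|$ with $c_\beta\ne0$, and put $j=\deg\Phi-wa$. Since $k$ is infinite, there is a $k$-point $v$ such that
$$\Psi(\mathbf T)=\sum_{|\beta|=a}c_\beta(v)\mathbf T^\beta\ne0.$$

Let $S_0$ be the algebra generated by the entries of $\partial_v^i\mathbf b$ for $i\ge0$ and of $\partial_v^i\mathbf p$ for $i\ge1$. It is generated by at most $re$ forms of degree less than $w$. Extend $\partial_v$ to $S[\mathbf T]$ by $\partial_vT_i=\partial_vp_i$. The extension preserves $S_0[\mathbf T]$ and annihilates $\mathbf T-\mathbf p$. Moreover, $\partial_v^jc_\beta=j!\,c_\beta(v)$ for $|\beta|=a$, and $\partial_v^jc_\beta=0$ for $|\beta|>a$. Hence
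$$j!\,\Psi(\mathbf T-\mathbf p)=\partial_v^j\Phi\in S_0[\mathbf T].$$
Some partial derivative of $\Psi$ of order $a-1$ is a nonzero linear form $\lambda$. Applying the same derivative in $\mathbf T$ gives $\lambda(\mathbf T-\mathbf p)\in S_0[\mathbf T]$. Setting $\mathbf T=0$, we obtain $\lambda(\mathbf p)\in S_0$. ∎

**Lemma 3.7.** *Let $p_1,\dots,p_r$ be a list of forms of degree at most $e$ that is not $er^{2e}$-decomposable. Then there are $k$-points $v_1,\dots,v_r$ such that the polynomials $p_i(t_1v_1+\dots+t_rv_r)$ have no common zero in $\bar k^r\setminus\{0\}$.*

*Proof.* Take $r$ copies $\mathbf X_1,\dots,\mathbf X_r$ of the variables and write
$$p_i(t_1\mathbf X_1+\dots+t_r\mathbf X_r)=\sum_{|\gamma|=\deg p_i}p_{i,\gamma}\,\mathbf t^\gamma.$$
There are at most $r^{e+1}$ coefficients $p_{i,\gamma}$. Each has multidegree $\gamma$ and becomes $\frac{|\gamma|!}{\gamma!}\,p_i$ when the $r$ copies of the variables are identified.

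The resultant of $r$ homogeneous polynomials of given positive degrees in $r$ variables is a nonzero integer polynomial in their coefficients. It vanishes exactly when they have a nontrivial common zero over $\bar k$ [5, Chapter 3, §2]. If the conclusion fails, then, since $k$ is infinite, the resultant is an algebraic relation among the $p_{i,\gamma}$.

By Lemma 3.6, a nontrivial combination $\sum c_{i,\gamma}p_{i,\gamma}$ of those of some degree $w$ then lies in an algebra generated by at most $er^{e+1}$ forms of smaller degree. Replace each generator by its multihomogeneous components, of which there are at most $r^{e-1}$. The enlarged algebra is multigraded, so it contains $\sum_ic_{i,\gamma}p_{i,\gamma}$ for each $\gamma$. Choose $\gamma$ with some $c_{i,\gamma}\ne0$ and identify the copies of the variables. This shows that $p_1,\dots,p_r$ is $er^{2e}$-decomposable, a contradiction. ∎

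*Proof of Proposition 3.4.* Let $S=k[x_0,\mathbf x]$. Start with the list consisting of $x_0$ and the homogenizations of the nonconstant elements of $\mathcal P$. As long as the current list, of length $q$ say, is $eq^{2e}$-decomposable, delete one member occurring in the linear combination and append the forms of smaller degree from Definition 3.5. The algebra generated by the list can only grow.

Record a list by the vector $(q_e,\dots,q_1)$ counting its members of each degree. A step lowers some $q_w$ by one and raises the entries $q_j$ with $j<w$ by at most $eq^{2e}$ in total. Consider the tree of all sequences of such operations on a given vector. It is finitely branching, and it has no infinite branch because the vector decreases lexicographically. Hence it is finite and can be enumerated. Let $C(N,e)$ be the largest sum of entries occurring in these trees, over all initial vectors with sum at most $N+1$. This number is computable and bounds the length of the final list.

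The algebra $\widehat R$ generated by the final list contains $x_0$. After an invertible linear change of the members of degree one, we may therefore write the list as $x_0,\hat z_1,\dots,\hat z_r$. Put $w_i=\deg\hat z_i$.

Lemma 3.7 gives a graded homomorphism $\theta\colon S\to k[t_0,\dots,t_r]$ that sends this list to a homogeneous system of parameters. Such a system is algebraically independent, and the polynomial ring, being Cohen–Macaulay, is a graded free module over the algebra it generates [18, §3]. In particular, $\theta$ is injective on $\widehat R$. Choose a homogeneous module basis containing $1$. Applying $\theta$, taking the coefficient of $1$, and identifying $\theta(\widehat R)$ with $\widehat R$ gives a degree-preserving $\widehat R$-linear retraction $\hat\rho\colon S\to\widehat R$.

Finally, reduce modulo $x_0-1$. The ring $R=\widehat R/(x_0-1)$ is a polynomial ring in the images $z_i$ of the $\hat z_i$, and $\hat\rho$ induces an $R$-linear left inverse $\rho$ of the map $R\to k[\mathbf x]$. Thus $R$ is a subalgebra of $k[\mathbf x]$, and it contains $\mathcal P$. Applying $\hat\rho$ to the homogenization of $p$ shows that $\operatorname{wt}\rho(p)\le\deg p$. ∎

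### 3.4 Removing the weights

A derivation of degree at most $d$ raises the degree of a polynomial by at most $d-1$. A derivation that raises a *weighted* degree by at most $d-1$ may have much larger ordinary degree. The next proposition shows that it nevertheless extends to a derivation of degree at most $d$ on a larger polynomial ring.

**Proposition 3.8.** *Let $R=k[z_1,\dots,z_r]$ be a polynomial ring with integer weights $1\le w_i\le e$. There is a polynomial ring $\widetilde R$ in fewer than $(r+1)^{2^{e-1}}$ variables, and a $k$-algebra homomorphism $\iota\colon R\to\widetilde R$, such that:*

1. *$\iota$ has a left inverse that is a $k$-algebra homomorphism;*
2. *$\deg\iota(p)\le\operatorname{wt}p$ for every $p\in R$;*
3. *for every $d\ge1$ and every derivation $D$ of $R$ with $\operatorname{wt}D(z_i)\le w_i+d-1$ for all $i$, there is a derivation $\widetilde D$ of $\widetilde R$ of degree at most $d$ with $\widetilde D\circ\iota=\iota\circ D$.*

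*Proof.* For subspaces $M,M'$ of a ring, $MM'$ denotes the span of all products. An empty product is $k$.

**The variables.** We introduce variables in levels $1,2,\dots$. Let $M_j$ be the span of $1$ and the variables of level at most $j$, and put
$$V_j=M_1M_2\cdots M_j,\qquad V_0=k.$$
The space $V_j$ is spanned by a set of monomials $\mathcal B_j$ containing $1$. The variables of level $w$ are defined to be
$$a_{i,\mu},\qquad\text{where } w_i=w\text{ and }\mu\in\mathcal B_{w-1}.$$
This is a valid recursion because $\mathcal B_{w-1}$ involves only lower levels. There are no variables of level above $e$.

Let $\tau_j=\prod_{i=1}^j\dim M_i$. Then $|\mathcal B_j|\le\tau_j$, so $\dim M_j\le(r+1)\tau_{j-1}$. By induction, $\tau_j\le(r+1)^{2^j-1}$. Hence the total number of variables, $\dim M_e-1$, is less than $(r+1)^{2^{e-1}}$.

**The embedding.** Define
$$\iota(z_i)=\sum_{\mu\in\mathcal B_{w_i-1}}a_{i,\mu}\,\mu\ \in V_{w_i}.\tag{4}$$
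Sending $a_{i,1}$ to $z_i$ and all other variables to $0$ gives a left inverse. Since $1\in M_1\subset M_2\subset\cdots$, we have $V_i\subset V_{i+1}$ and $V_iV_j\subset V_{i+j}$. Therefore
$$\iota(p)\in V_j\quad\text{whenever }\operatorname{wt}p\le j.\tag{5}$$
Elements of $V_j$ have degree at most $j$, which proves the second claim.

**The derivation.** Put $W_j=M_jM_{j+1}\cdots M_{j+d-1}$. These spaces increase with $j$ and consist of polynomials of degree at most $d$. By induction on $w$, we assign to each variable of level $w$ a value of $\widetilde D$ in $W_w$.

Suppose that this has been done for the levels below $w$. Then $\widetilde D$ is defined on the polynomials in those variables, with values in $\widetilde R$, and $\widetilde DM_j\subset W_j$ for $j<w$. The Leibniz rule gives
$$\widetilde DV_{w-1}\subset\sum_{j=1}^{w-1}V_{w-1}M_{j+1}\cdots M_{j+d-1}\subset V_{w-1}M_w\cdots M_{w+d-2}=V_{w+d-2}.$$
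Let $w_i=w$. Since $d\ge1$, we have $a_{i,\mu}\in M_w\subset M_{w+d-1}$, and so $a_{i,\mu}\widetilde D\mu\in V_{w+d-1}$. Together with (5), this yields
$$\iota(Dz_i)-\sum_\mu a_{i,\mu}\widetilde D\mu\ \in\ V_{w+d-1}=V_{w-1}W_w.$$
We can therefore write this element as $\sum_{\mu\in\mathcal B_{w-1}}b_{i,\mu}\,\mu$ with $b_{i,\mu}\in W_w$. Set $\widetilde Da_{i,\mu}=b_{i,\mu}$. By (4), $\widetilde D\iota(z_i)=\iota(Dz_i)$. This completes the induction. Since $\widetilde D\circ\iota=\iota\circ D$ holds on generators, it holds on $R$. ∎

The embedding $\iota$ depends only on the weights, so it serves any number of derivations simultaneously.

### 3.5 Constant vector fields

In this subsection, $\Sigma$ has order $h$ and a polynomial shape $\sigma$. Let $d\ge1$ bound all the degrees in $\sigma$, and put $e=(h+1)d$. Let $D_\alpha$ be the derivation of $k[\mathbf x]$ given by $\mathbf F_\alpha$, so that $\mathcal L=\sum_\alpha\mathbf u^\alpha D_\alpha+D_{\mathbf u}$.

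The first lemma is a several-input version of [16, Lemma 3.3]; see also [19].

**Lemma 3.9.** *There is a subalgebra $A\subset k[\mathbf x]$ such that:*

1. *$A$ is preserved by every $D_\alpha$, and all entries of all $\mathcal L^j\mathbf g$ lie in $A[\mathbf u^{(\infty)}]$;*
2. *$A$ has a transcendence basis $a_1,\dots,a_h$ with $\deg a_i\le e$;*
3. *the space $A_{\le e}$ of elements of $A$ of degree at most $e$ has dimension at most $\binom{h+e}{h}$.*

*Proof.* Let $E$ be the algebraic closure of $K_\Sigma$ inside $k(\mathbf x,\mathbf u^{(\infty)})$, and let $A=E\cap k[\mathbf x]$. The derivations of $k(\mathbf x,\mathbf u^{(\infty)})$ preserving $E$ form a set $\mathfrak g$ closed under commutators and $E$-linear combinations. It contains every derivation preserving $K_\Sigma$, in particular $\mathcal L$.

Write $\partial_{i,j}=\partial/\partial u_i^{(j)}$. For $j>h$, this derivation annihilates $\mathbf g,\dots,\mathcal L^h\mathbf g$, so it preserves $K_h=K_\Sigma$. Since $[\partial_{i,j+1},\mathcal L]=\partial_{i,j}$ for $j\ge0$, all $\partial_{i,j}$ belong to $\mathfrak g$. Each element of $E$ involves finitely many variables, so $D_{\mathbf u}\in\mathfrak g$, and hence $\sum\mathbf u^\alpha D_\alpha\in\mathfrak g$. Taking iterated commutators with the $\partial_{i,0}$ and using descending induction on $|\alpha|$, we get $D_\alpha\in\mathfrak g$. In the same way, applying the $\partial_{i,j}$ shows that the coefficients of any element of $E\cap k[\mathbf x][\mathbf u^{(\infty)}]$ lie in $A$. This proves the first claim.

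Elements of $k[\mathbf x]$ that are algebraically independent over $k$ remain so over $K_{-1}$. Thus $A$ has transcendence degree at most $h$. By Lemma 2.3, the coefficients of $\mathbf g,\dots,\mathcal L^{h-1}\mathbf g$ include $h$ independent elements $a_1,\dots,a_h$. Their degrees are at most $e$.

For the last claim, choose a nonzero $h\times h$ minor of the Jacobian of $a_1,\dots,a_h$. As in [16], specialize the other $n-h$ variables to constants so that the minor stays nonzero. The specialization is injective on $k[a_1,\dots,a_h]$. It is then injective on $A$, because every nonzero ideal of $A$ contains a nonzero element of $k[a_1,\dots,a_h]$. So $A_{\le e}$ embeds in the space of polynomials of degree at most $e$ in $h$ variables. ∎

**Lemma 3.10.** *After a linear change of the states, one can modify $\mathbf F$, keeping the shape $\sigma$ and all $\mathcal L^j\mathbf g$, so that the following holds. The states split as $\mathbf x=(\boldsymbol\eta,\boldsymbol\xi)$, where $\boldsymbol\eta$ has at most $h\binom{h+e}{h}$ entries, and the $\boldsymbol\xi$-components of each nonzero $\mathbf F_\alpha$ have degree less than $d_\alpha$ in $\boldsymbol\eta$.*

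*Proof.* Define
$$U=\{v\in k^n\mid\partial_vA\subset A\},\qquad U_0=\{v\in k^n\mid\partial_vA=0\}.$$
The linear map $U\to(A_{\le e})^h$ given by $v\mapsto(\partial_va_1,\dots,\partial_va_h)$ has kernel $U_0$. Hence $\dim U/U_0\le h\binom{h+e}{h}$. Choose linear coordinates $(\boldsymbol\eta,\boldsymbol\zeta,\boldsymbol\omega)$ such that the $\boldsymbol\zeta$-directions span $U_0$, and the $\boldsymbol\eta$- and $\boldsymbol\zeta$-directions together span $U$.

For $|\gamma|=d_\alpha$, the coefficient of $\boldsymbol\eta^\gamma$ in $\mathbf F_\alpha$ is a constant vector $v$. The derivation $\gamma!\,\partial_v$ is obtained from $D_\alpha$ by taking $\gamma_i$ commutators with $\partial/\partial\eta_i$ for each $i$, so it preserves $A$. Thus $v\in U$, that is, the $\boldsymbol\omega$-components of $v$ vanish.

Replace the $\boldsymbol\zeta$-components of each such $v$ by zero. This changes $\mathcal L$ by a derivation that annihilates $A[\mathbf u^{(\infty)}]$, so it changes none of the $\mathcal L^j\mathbf g$. Now take $\boldsymbol\xi=(\boldsymbol\zeta,\boldsymbol\omega)$. ∎

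### 3.6 Proof of Theorem 3.3

Let $d\ge1$ bound all the degrees in $\sigma$, and put $e=(h+1)d$. If $\sigma$ is polynomial, apply Lemma 3.10, which changes neither $J_\Sigma$ nor $\mathcal T(\Sigma)$. Otherwise no $d_\alpha$ is zero, and we take $\boldsymbol\eta$ empty and $\boldsymbol\xi=\mathbf x$. In both cases, the system reads
$$Q\,\boldsymbol\xi'=\sum_{\alpha,\ |\gamma|<d_\alpha}\mathbf u^\alpha\boldsymbol\eta^\gamma D_{\alpha,\gamma}(\boldsymbol\xi),\qquad Q\,\boldsymbol\eta'=\mathbf H,\qquad Q\,\mathbf y=\mathbf G.\tag{6}$$
Here $D_{\alpha,\gamma}$ is a derivation of $k[\boldsymbol\xi]$ of degree at most $d_\alpha-|\gamma|$, and this bound is at least $1$.

Let $\mathcal P_0\subset k[\boldsymbol\xi]$ be the set of coefficients of $Q$ and of the entries of $\mathbf H$ and $\mathbf G$, viewed as polynomials in $\mathbf u$ and $\boldsymbol\eta$. Put
$$\mathcal P_{j+1}=\mathcal P_j\cup\bigcup_{\alpha,\gamma}D_{\alpha,\gamma}(\mathcal P_j).$$
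The number of derivations $D_{\alpha,\gamma}$ and the size of $\mathcal P_0$ are bounded computably in terms of $\sigma$ and $h$. Hence $|\mathcal P_h|\le N$ for a computable $N=N(\sigma,h)$. The elements of $\mathcal P_h$ have degree at most $e$.

**The intermediate system.** Apply Proposition 3.4 to $\mathcal P_h$ to obtain $R=k[\mathbf z]\subset k[\boldsymbol\xi]$ and $\rho$. Define
$$D^\circ_{\alpha,\gamma}=\rho\circ D_{\alpha,\gamma}|_R.$$
Since $\rho$ is $R$-linear, this is a derivation of $R$. It satisfies
$$\operatorname{wt}D^\circ_{\alpha,\gamma}(z_i)\le\deg D_{\alpha,\gamma}(z_i)\le w_i+(d_\alpha-|\gamma|)-1.\tag{7}$$
Let $\Sigma^\circ$ be the system with states $(\boldsymbol\eta,\mathbf z)$ obtained from (6) by replacing $\boldsymbol\xi$ with $\mathbf z$ and $D_{\alpha,\gamma}$ with $D^\circ_{\alpha,\gamma}$ in the first equation, and by regarding the coefficients of $\mathbf H,\mathbf G,Q$ as elements of $R$.

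If $j<h$ and $p\in\mathcal P_j$, then $D_{\alpha,\gamma}p\in\mathcal P_{j+1}\subset R$, so $D^\circ_{\alpha,\gamma}p=D_{\alpha,\gamma}p$. Consequently, for $j<h$, the derivations $\mathcal L$ and $\mathcal L^\circ$ agree on the ring
$$A_j=k[\mathcal P_j][\boldsymbol\eta,\mathbf u^{(\infty)},Q^{-1}]$$
and map it into $A_{j+1}$. The entries of $\mathbf g$ lie in $A_0$, so (3) holds for $j\le h$. By Lemma 3.2, the dominant map $\varphi(\boldsymbol\eta,\boldsymbol\xi)=(\boldsymbol\eta,\mathbf z(\boldsymbol\xi))$ is a reduction of $\Sigma$ to $\Sigma^\circ$.

If $k$ is algebraically closed, then $\varphi$ is surjective. Indeed, if $\mathbf b\in k^r$ were not a value of $\mathbf z$, the Nullstellensatz would give $1=\sum p_i(z_i-b_i)$ with $p_i\in k[\boldsymbol\xi]$. Applying $\rho$ would give such an identity in $R$, which is impossible.

**The final system.** By (7) and Proposition 3.8, there are an embedding $\iota\colon R\to\widetilde R$ and derivations $\widetilde D_{\alpha,\gamma}$ of degree at most $d_\alpha-|\gamma|$ extending the $D^\circ_{\alpha,\gamma}$. Define $\widetilde\Sigma$ by (6), using the variables of $\widetilde R$ in place of $\boldsymbol\xi$, the derivations $\widetilde D_{\alpha,\gamma}$, and the images under $\iota$ of the coefficients of $\mathbf H,\mathbf G,Q$. The new denominator is nonzero because $\iota$ is injective. For $p\in\mathcal P_0$, we have
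$$\deg\iota(p)\le\operatorname{wt}p=\operatorname{wt}\rho(p)\le\deg p,$$
so $\widetilde\Sigma$ has shape $\sigma$.

Extend $\iota$ by the identity on $\boldsymbol\eta$ and $\mathbf u^{(\infty)}$. It intertwines $\mathcal L^\circ$ and $\widetilde{\mathcal L}$, and thus defines a reduction of $\widetilde\Sigma$ to $\Sigma^\circ$. This reduction is surjective on $k$-points because $\iota$ has a left inverse. Lemma 3.2 now gives
$$J_\Sigma=J_{\Sigma^\circ}=J_{\widetilde\Sigma},\qquad\mathcal T(\Sigma)\subset\mathcal T(\Sigma^\circ)=\mathcal T(\widetilde\Sigma),$$
with equality throughout if $k$ is algebraically closed. The dimension of $\widetilde\Sigma$ is at most
$$B(\sigma,h)=h\binom{h+e}{h}+\big(C(N,e)+1\big)^{2^{e-1}}.\qquad∎$$

## 4 Lower bound for the dimension

**Theorem 4.1.** *For every even $h\ge4$, there is an irreducible $P\in\mathbb Q[y^{(\infty)}]$ of order $h$ such that:*

1. *$P$ has a quadratic polynomial realization over $\mathbb Q$ whose output is one of the states;*
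2. *over any field of characteristic zero, every input-free realization (2) of $P$ of dimension $n$, with $\mathbf F,G,Q$ of degree at most $d$ (where $d\ge1$), satisfies*
$$(n+2)^{d+1}\ge\frac{2^h}{h+1}.$$

*Proof.* Write $h=2r$, and let $\lambda_i=(r+2)^{i-1}$ for $1\le i\le r$. Consider the systems
$$\Sigma_{\mathbf c}:\qquad z_i'=\lambda_iz_i\ \ (i\le r),\qquad v_j'=v_{j+1}\ \ (j<r),\qquad v_r'=\sum_{1\le|\beta|\le r+1}c_\beta\mathbf z^\beta,\qquad y=v_1,$$
where $c_\beta=1$ for $|\beta|=1$. The number of remaining coefficients is
$$\kappa=\binom{2r+1}{r}-r-1\ge\binom{2r}{r}\ge\frac{2^h}{h+1}.$$

Give $z_i$ weight $1$ and $v_j$ weight $j$. The vector field raises weights by at most one. By Proposition 3.8 with $d=2$, there is a quadratic system admitting a reduction to $\Sigma_{\mathbf c}$. Its output $\iota(v_1)$ is a single variable by (4).

In $\Sigma_{\mathbf c}$, we have $y^{(r+j)}=\sum_\beta(\boldsymbol\lambda\cdot\beta)^jc_\beta\mathbf z^\beta$ for $j\ge0$, and the numbers $\boldsymbol\lambda\cdot\beta$ are distinct. Inverting a Vandermonde matrix gives linear differential polynomials $Y_\beta\in\mathbb Q[y^{(\infty)}]$, independent of $\mathbf c$, that evaluate to $c_\beta\mathbf z^\beta$. Let $Y_1,\dots,Y_r$ be the ones evaluating to $z_1,\dots,z_r$. All $2r$ states lie in $K_{\Sigma_{\mathbf c}}$, so the input-output equation $P_{\mathbf c}$ has order $h$. Since $P_{\mathbf c}$ determines the ideal of relations, every realization $\Sigma$ of $P_{\mathbf c}$ satisfies
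$$Y_i\notin J_\Sigma\ \text{ for all } i,\qquad Y_\beta-c_\beta Y_1^{\beta_1}\cdots Y_r^{\beta_r}\in J_\Sigma\ \text{ for all }\beta.\tag{8}$$

Fix $n$ and $d$. A system as in the second claim has $(n+2)\binom{n+d}{d}\le(n+2)^{d+1}$ coefficients. The pairs $(\Sigma,\mathbf c)$ satisfying (8) form a constructible set defined over $\mathbb Q$, and on this set $\Sigma$ determines $\mathbf c$. Its projection to the $\mathbf c$-space therefore has dimension at most $(n+2)^{d+1}$. If this number is less than $\kappa$, the projection lies in a hypersurface defined over $\mathbb Q$.

Only finitely many pairs $(n,d)$ satisfy $(n+2)^{d+1}<\kappa$. Choose $\mathbf c\in\mathbb Q^\kappa$ outside the corresponding hypersurfaces, and take $P=P_{\mathbf c}$. ∎

**Remark 4.2.** These equations have polynomial realizations with $h$ states, while their quadratic realizations need at least $(2^h/(h+1))^{1/3}-2$ states. We do not know whether the optimal bound in Theorem 3.3 for quadratic systems is exponential in $h$, or even whether it is bounded by a primitive recursive function.

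## 5 DAEs of arbitrary order

In this section, $k$ is a computable algebraically closed field of characteristic zero, or a computable real closed field. Over such a field, quantifier elimination is effective, and one can find a solution of a finite Boolean combination of polynomial equations or report that none exists [3].

> **Algorithm 1:** Realizations of prescribed shape
>
> **Input:** an irreducible $P\in k[y^{(\infty)},\mathbf u^{(\infty)}]$ of order $h\ge0$ in $y$, and an admissible shape $\sigma$ with $\ell=1$.
>
> **Output:** a realization of $P$ over $k$ of shape $\sigma$ and least possible dimension, or `NO` if there is none.
>
> **(S1)** Compute $B(\sigma,h)$.
>
> **(S2)** For $n=h,\dots,B(\sigma,h)$:
>
> - (a) Write down the system (2) of shape $\sigma$ and dimension $n$ with unknown coefficients $\boldsymbol\theta$. Compute $p_j=\mathcal L^jg$ for $0\le j\le h$.
> - (b) Clearing powers of $Q$ and collecting coefficients with respect to $\mathbf x$ and $\mathbf u^{(\infty)}$, express the following as a condition on $\boldsymbol\theta$: $Q\ne0$; $P$ vanishes under $y^{(j)}\mapsto p_j$; and the Jacobian of $p_0,\dots,p_{h-1}$ with respect to $\mathbf x$ has rank $h$.
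> - (c) If the condition has a solution over $k$, **return** the corresponding system.
>
> **(S3)** **Return** `NO`.

**Theorem 5.1.** *Algorithm 1 terminates and meets its specification. In particular, over these fields, realizability by a system of a given admissible shape is decidable for single-output DAEs of every order.*

*Proof.* The $p_j$ have powers of $Q$ as denominators, and the rank condition says that some $h\times h$ minor is nonzero. So the condition in (b) is a finite Boolean combination of polynomial equations in $\boldsymbol\theta$, and every step is effective.

By the Jacobian criterion, the rank condition means that $p_0,\dots,p_{h-1}$ are algebraically independent over $k(\mathbf u^{(\infty)})$. Thus the condition in (b) holds exactly when $P$ is the input-output equation of the system. Every realization of $P$ has order $h$, and hence dimension at least $h$. If one of shape $\sigma$ exists, Theorem 3.3 provides one of dimension at most $B(\sigma,h)$. The loop therefore finds one of least dimension. ∎

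The bound $B$ does not depend on the field. So, by quantifier elimination, the answer over the algebraic numbers is also the answer over $\mathbb C$, and the answer over the real algebraic numbers is also the answer over $\mathbb R$.

**Corollary 5.2.** *Fix an admissible shape $\sigma$, an order $h$, and a finite set of differential monomials. Among the irreducible $P$ of order $h$ supported on these monomials, those with a realization of shape $\sigma$ over $\mathbb C$ are described by a computable Boolean combination of polynomial equations in the coefficients of $P$. The same holds over $\mathbb R$ if inequalities are allowed.*

*Proof.* Treat the coefficients of $P$ as free variables, take the disjunction of the conditions in (S2), and eliminate $\boldsymbol\theta$. ∎

**Corollary 5.3.** *Let $P$ be an irreducible input-free DAE with real algebraic coefficients, and let $d\ge1$. One can decide whether $P$ is realized by a mass-action reaction network with any number of species and at most $d$ reactant molecules per reaction, where the output is an affine function of the concentrations with coefficients of either sign.*

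*Proof.* Such a network gives a real polynomial system of degree at most $d$ with affine output. Conversely, given such a system, use the familiar encoding of a state by a difference of two concentrations (see, e.g., [14]). Write
$$\mathbf f(\mathbf x^+-\mathbf x^-)=\mathbf f^+-\mathbf f^-,$$
where $\mathbf f^\pm$ have nonnegative coefficients and degree at most $d$. Set $(\mathbf x^\pm)'=\mathbf f^\pm$ and $y=g(\mathbf x^+-\mathbf x^-)$. This is a mass-action system with one catalytic reaction for each term [10], and $\mathbf x^+-\mathbf x^-$ is a reduction to the given system. So Algorithm 1 decides the question. ∎

## 6 Examples

**Example 6.1 (Duffing oscillator).** Consider
$$y''+y+y^3=u.\tag{9}$$
The usual quadratization introduces $v=y'$ and $w=y^2$ and gives
$$y'=v,\qquad v'=u-y-yw,\qquad w'=2yv.$$
This is not a realization of (9). The quantity $w-y^2$ is an arbitrary constant, and the input-output equation has order three.

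Instead, give $y$ and $y'$ the weights $1$ and $2$. Formula (4) prescribes the substitution $y'=a+by$ with new states $a$ and $b$. Following the proof of Proposition 3.8, we obtain
$$y'=a+by,\qquad a'=u-ab,\qquad b'=-1-y^2-b^2.$$
Then $y''=a'+b'y+by'=u-y-y^3$ for all initial values. So this is a quadratic realization of (9).

Over $\mathbb R$, three states are necessary for a polynomial realization of total degree two with affine output. Suppose that two suffice. Since (9) contains no derivatives of $u$, neither $y$ nor $y'$ depends on $u$. We may therefore take $y=x_1$ and $x_1'=q(x_1,x_2)$, and (9) becomes
$$q\,\frac{\partial q}{\partial x_1}+f_2\,\frac{\partial q}{\partial x_2}=u-x_1-x_1^3.$$
Differentiating in $u$ shows that $\partial q/\partial x_2$ is a nonzero constant. After an affine change of the second coordinate, $q=x_2+cx_1^2$. The coefficient of $x_1^3$ in $f_2$ is then $-(1+2c^2)$, which cannot vanish over $\mathbb R$. Over $\mathbb C$, the choice $c^2=-1/2$ gives a quadratic realization with two states.

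**Example 6.2 (A thermostatted system).** Let $\mathbf b(\mathbf x)$ be any quadratic vector field with $\sum x_ib_i=0$, and consider the system with $n+1$ states
$$\mathbf x'=\mathbf b(\mathbf x)-y\mathbf x,\qquad y'=x_1^2+\dots+x_n^2-1,$$
whose output is $y$. Exact linear lumping [15] cannot reduce it, since the quadratic form in $y'$ has full rank. However, its input-output equation $y''+2y(y'+1)=0$ has order two.

As the small subalgebra, we can take $k[y,z]$, where $z=\sum x_i^2$ has weight $2$. The intermediate system is $y'=z-1$, $z'=-2yz$. Substituting $z=a+by$ as in (4) gives
$$y'=a+by-1,\qquad a'=b-ab,\qquad b'=-2a-2by-b^2.$$
Here the intermediate system happens to be quadratic already, so the construction need not return the least dimension.

**Example 6.3 (Explicit equations).** Let $h\ge1$, give $y^{(j)}$ the weight $j+1$, and let $\Phi$ be any polynomial of weight at most $h+1$. By Proposition 3.8, the equation
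$$y^{(h)}=\Phi(y,y',\dots,y^{(h-1)})$$
has a quadratic realization with $y$ as a state. This covers, for instance,
$$y'''=c_1yy''+c_2(y')^2+c_3y^2y'+c_4y^4$$
for all values of the coefficients.

In contrast, $y'=y^3$ has no quadratic polynomial realization of any dimension, with any polynomial output $g$. Such a $g$ would be nonconstant and would satisfy $3\deg g=\deg\mathcal Lg\le\deg g+1$.
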